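# A Short Proof that Metric MIN-BISECTION Has a Polynomial Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Fernandez de la Vega, Karpinski and Kenyon that Metric MIN-BISECTION has a randomized *polynomial time approximation scheme* (PTAS). For any metric on an even number $n$ of points, the algorithm takes $2^{O(1/\epsilon^4)}n^2$ steps and returns an exact bisection which, with probability at least $3/4$, costs at most $1+\epsilon$ times the optimum. It draws one uniform sample, scores every point against the sample, adds noise to the scores, and cuts at the median.

## 1 Introduction

MIN-BISECTION asks for a division of the vertices of a weighted graph into two equal parts with the least total weight between them. For general graphs, Räcke [R08] gave an $O(\log n)$ approximation, and Khot [K06] ruled out a PTAS unless NP has randomized subexponential time algorithms.

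In the metric version, the vertices are the $n$ points of a metric space $(V,d)$, with $n$ even. The cost of a bisection $(L,R)$ is $\sum_{u\in L,v\in R}d(u,v)$, and OPT denotes the least cost. Fernandez de la Vega, Karpinski and Kenyon [FKK02] showed that this version is NP-hard and gave a randomized PTAS for it, with running time $2^{O(1/\epsilon^6)}n^2$ and success probability $3/4$. We give a simpler proof of their approximation theorem, in the following form. A step is an arithmetic operation, a comparison or a uniform random draw.

**Theorem 1** *There is a randomized algorithm which, given $0<\epsilon\le 1$ and a metric space on an even number $n$ of points, takes $2^{O(1/\epsilon^4)}n^2$ steps and returns a bisection. With probability at least $3/4$, its cost is at most $(1+\epsilon)\mathrm{OPT}$.*

Schemes of this kind grew out of exhaustive sampling for dense graphs [AKK95], [F96], [GGR96], in which one tries every placement of a small sample and uses it to place the other vertices. Two obstacles account for most of the work in the metric case.

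The first is that a few remote points may carry much of the total distance. For metric MAX-CUT this is handled by cloning them [FK01] or by importance sampling, as in the recent work [BK26]. The scheme of [FKK02] uses biased sampling and guesses the sides of the heavy points separately. In [FKKV05] the weights are rescaled, and the resulting matrix is replaced by one of low rank.

The second is that the vertices cannot all be placed greedily at once. Take two tight clusters of $n/2$ points each, at distance 1. Halving both costs about $n^2/8$. But a sample gives nearly the same score to all points of a cluster, and a small error can make a greedy rule separate the clusters, at cost about $n^2/4$. For this reason [FKK02] splits $V$ into $1/\epsilon$ random groups, rebalances the optimum inside each group, and places the groups in turn, with fresh samples and a hybrid argument. The later version [FKK04] also uses linearized quadratic programs. Other methods for dense problems place the vertices one by one [MS08] or round a Sherali–Adams relaxation [YZ14].

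We remove each obstacle by one observation.

- *Centering.* Subtracting $d(o,u)+d(o,v)$ from $d(u,v)$, for a central point $o$, does not affect which bisections are better than others. After this subtraction no point has large influence. Uniform sampling then works, and no point needs special treatment.
- *Noise.* With a small quadratic penalty added to the objective, the best fractional bisection becomes a fixed point of a *noisy* greedy rule. The noise makes this rule insensitive to sampling errors, so all points can be placed at once. It also performs the rounding.

The ingredients are classical. The centered distance is the Gromov product [G87], and our bound on its Frobenius norm plays the role of the bound obtained by rescaling in [FKKV05]. Stabilizing a greedy choice by noise goes back to Hannan [H57]; see also [KV05]. The fixed point is an analogue of the mean-field equation, with a quadratic penalty in place of entropy; see [JKM18] for mean-field methods on dense instances. The sampling estimate is Maurey's argument [P81]. Our contribution is to combine these into a proof that needs no groups, hybrids, linear programs or matrix decompositions. We make no claim that the dependence on $\epsilon$ is the best known. None of the cited results is used in the proof.

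## 2 Organization of the paper

Section 3 contains the two lemmas that use the triangle inequality. Section 4 constructs the fixed point, describes the algorithm and proves Theorem 1.

## 3 Preliminary results

Let $w_v=\sum_{u\in V}d(u,v)$ be the weight of $v$, and let $W=\sum_{v\in V}w_v$. Fix a point $o$ of least weight and put $\rho=w_o$. Thus $0<n\rho\le W$.

The first lemma shows that an additive error of $O(\epsilon n\rho)$ is affordable. It corresponds to Lemma 3 of [FKK02], with the constant adjusted to count each crossing pair twice in $W$.

**Lemma 1** $\;n\rho\le W\le 6\,\mathrm{OPT}$.

**Proof:** Let $(L,R)$ be an optimum bisection. Sum the inequality $d(u,v)\le d(u,s)+d(s,v)$ over all $u,v\in L$ and $s\in R$, and divide by $n/2$. This gives $\sum_{u,v\in L}d(u,v)\le 2\,\mathrm{OPT}$. The same bound holds for $R$, and the crossing pairs contribute $2\,\mathrm{OPT}$ to $W$. ■

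From now on we write a bisection as a vector $x\in\{-1,1\}^V$ with $\sum_v x_v=0$. Define the symmetric matrix $K$ and its quadratic form $Q$ by

$$K(u,v)=\frac{d(o,u)+d(o,v)-d(u,v)}{2},\qquad Q(x)=x^{T}Kx .$$

By the triangle inequality,

$$0\le K(u,v)\le\min\{d(o,u),\,d(o,v)\}. \tag{1}$$

**Lemma 2**

*(i) Every bisection $x$ has $\mathrm{COST}(x)=W/4+Q(x)/2$.*

*(ii) For all $x,y\in[-1,1]^V$ we have $|Q(x)-Q(y)|\le 2\rho\,\|x-y\|_1$.*

*(iii) $\sum_{u,v}K(u,v)^2\le\rho^2$.*

**Proof:** (i) We have $\mathrm{COST}(x)=\frac14\sum_{u,v}d(u,v)(1-x_ux_v)$. Since $\sum_v x_v=0$, the terms $d(o,u)$ and $d(o,v)$ contribute nothing to $Q(x)$. Hence $Q(x)=-\frac12\sum_{u,v}d(u,v)x_ux_v$.

(ii) We have $Q(x)-Q(y)=(x-y)^TK(x+y)$. By (1), each coordinate of $K(x+y)$ has absolute value at most $2\sum_u d(o,u)=2\rho$.

(iii) By (1), $K(u,v)^2\le d(o,u)\,d(o,v)$. Sum over $u$ and $v$. ■

## 4 A PTAS for Metric MIN-BISECTION

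Put $\eta=\epsilon\rho$ and $t=\lceil 1/\epsilon^4\rceil$. Let $\xi_v$, $v\in V$, be independent random variables, each uniform on $[-\eta,\eta]$. We call them the *noise*.

**Definition 1** *A fractional bisection is a vector $z\in[-1,1]^V$ with $\sum_v z_v=0$.*

The next lemma gives a nearly optimal fractional bisection $z$ that is reproduced, in expectation, by applying a threshold to the noisy scores $(Kz)_v+\xi_v$.

**Lemma 3** *There are a fractional bisection $z$ and a number $\lambda$, depending only on the metric, $o$ and $\eta$, such that $Q(z)\le Q(x)+\eta n$ for every bisection $x$, and*

$$\Pr\big((Kz)_v+\xi_v<\lambda\big)=\frac{1+z_v}{2}\qquad\text{for every } v\in V. \tag{2}$$

**Proof:** Let $z$ minimize $F(z)=Q(z)+\eta\sum_v z_v^2$ over the compact set of fractional bisections. Every bisection $x$ satisfies $Q(z)\le F(z)\le F(x)=Q(x)+\eta n$.

Let $h_v=(Kz)_v+\eta z_v$, which is half of $\partial F/\partial z_v$ at $z$. If $u\ne v$, $z_u>-1$ and $z_v<1$, we may lower $z_u$ and raise $z_v$ by the same small amount. This cannot decrease $F$, so $h_u\le h_v$. Put $\lambda=\max\{h_u: z_u>-1\}$; the set is nonempty because $\sum_u z_u=0$. Then $h_v\le\lambda$ whenever $z_v>-1$, and $h_v\ge\lambda$ whenever $z_v<1$. In other words,

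$$\lambda-(Kz)_v\ \begin{cases}\ \ge\eta&\text{if } z_v=1,\\ \ =\eta z_v&\text{if } -1<z_v<1,\\ \ \le-\eta&\text{if } z_v=-1.\end{cases}$$

In each case, $\xi_v$ is smaller than this number with probability $(1+z_v)/2$. ■

The algorithm never computes $z$ or $\lambda$. It needs only an estimate of $Kz$, and a uniform sample with suitable signs provides one.

**Lemma 4** *Let $z\in[-1,1]^V$. Let $(a_1,\sigma_1),\dots,(a_t,\sigma_t)$ be independent pairs, where $a_i$ is uniform in $V$ and $\sigma_i\in\{-1,1\}$ has mean $z_{a_i}$ given $a_i$. Define*

$$g_v=\frac nt\sum_{i=1}^t\sigma_iK(a_i,v). \tag{3}$$

*Then $\mathbf E\|g-Kz\|_1\le \epsilon^2 n\rho$.*

**Proof:** The number $g_v$ is the average of $t$ independent variables, each with mean $(Kz)_v$ and second moment $n\sum_uK(u,v)^2$. Summing the variances over $v$ and using Lemma 2(iii), we get $\mathbf E\|g-Kz\|_2^2\le n\rho^2/t$. By the Cauchy–Schwarz inequality,

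$$\mathbf E\|g-Kz\|_1\le\sqrt{n\,\mathbf E\|g-Kz\|_2^2}\le \frac{n\rho}{\sqrt t}\le\epsilon^2n\rho .$$

■

### 4.1 The algorithm

If $n<1/\epsilon^2$, try all bisections. Otherwise do the following.

1. Compute $o$, $\rho$ and $K$.
2. Draw $a_1,\dots,a_t$ uniformly and independently from $V$. Independently of them, draw the noise $(\xi_v)_{v\in V}$.
3. For each $\sigma\in\{-1,1\}^t$:

   (a) Compute $g$ by (3), and sort the points in increasing order of $g_v+\xi_v$, breaking ties arbitrarily.

   (b) Form the bisection that assigns $+1$ to the first $n/2$ points and $-1$ to the others.
4. Return the cheapest of these $2^t$ bisections.

Each candidate is built and evaluated in $O(tn+n^2)$ steps. The total is $2^{O(1/\epsilon^4)}n^2$, which also covers the case of small $n$.

### 4.2 The analysis

Assume $n\ge1/\epsilon^2$, so that $1\le\sqrt n\le\epsilon n$. Take $z$ and $\lambda$ from Lemma 3. For the analysis, attach random signs $\sigma_i$ to the sample as in Lemma 4, independently of the noise. Let $g$ be the resulting vector (3), and let $Y$ be the bisection that step 3 builds from these signs. Since the algorithm tries all signs, its output costs at most $\mathrm{COST}(Y)$.

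We compare $Y$ with the vector $X\in\{-1,1\}^V$ defined by

$$X_v=1\iff (Kz)_v+\xi_v<\lambda .$$

Its coordinates are independent, and $\mathbf E X_v=z_v$ by (2). It need not be a bisection.

**Lemma 5** $\;\mathbf E\|Y-X\|_1\le3\epsilon n$.

We deduce Theorem 1 from this lemma and then prove the lemma.

**Proof of Theorem 1:** Let $x^*$ be an optimum bisection. By independence, the identity $K(v,v)=d(o,v)$, and Lemma 3,

$$\mathbf E\,Q(X)=Q(z)+\sum_vK(v,v)(1-z_v^2)\le Q(x^*)+\eta n+\rho\le Q(x^*)+2\epsilon n\rho .$$

Lemma 2(ii) and Lemma 5 now give

$$\mathbf E\,Q(Y)\le\mathbf E\,Q(X)+6\epsilon n\rho\le Q(x^*)+8\epsilon n\rho .$$

Both $Y$ and $x^*$ are bisections, so by Lemma 2(i) and Lemma 1,

$$\mathbf E\,\big(\mathrm{COST}(Y)-\mathrm{OPT}\big)\le4\epsilon n\rho\le24\epsilon\,\mathrm{OPT}.$$

The variable $\mathrm{COST}(Y)-\mathrm{OPT}$ is nonnegative. By Markov's inequality, it is at most $96\epsilon\,\mathrm{OPT}$ with probability at least $3/4$. Running the algorithm with $\epsilon/96$ in place of $\epsilon$ proves the theorem. ■

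**Proof of Lemma 5:** Define $X'\in\{-1,1\}^V$ by

$$X'_v=1\iff g_v+\xi_v<\lambda .$$

We can have $X'_v\ne X_v$ only if $\xi_v$ lies between $\lambda-g_v$ and $\lambda-(Kz)_v$. The noise is independent of $g$, so given $g$ this has probability at most $|g_v-(Kz)_v|/(2\eta)$. Each disagreement contributes 2 to $\|X'-X\|_1$. Hence, by Lemma 4,

$$\mathbf E\|X'-X\|_1\le\frac{\mathbf E\|g-Kz\|_1}{\eta}\le\epsilon n. \tag{4}$$

The sets $\{v:X'_v=1\}$ and $\{v:Y_v=1\}$ are initial segments of the same sorted order, so one contains the other. The nonzero coordinates of $X'-Y$ therefore all have the same sign. Since $\sum_vY_v=0$,

$$\|Y-X'\|_1=\Big|\sum_vX'_v\Big|\le\Big|\sum_vX_v\Big|+\|X'-X\|_1 .$$

The sum $\sum_vX_v$ has mean $\sum_vz_v=0$ and variance at most $n$, so its expected absolute value is at most $\sqrt n\le\epsilon n$. Together with (4), this gives

$$\mathbf E\|Y-X\|_1\le\mathbf E\Big|\sum_vX_v\Big|+2\,\mathbf E\|X'-X\|_1\le3\epsilon n .$$

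■

**Remark.** The algorithm does not need random real numbers. Divide $[-\eta,\eta]$ into $m\ge1/\epsilon$ equal intervals, and use in $Y$ and $X'$ the left endpoint of the interval containing $\xi_v$. This is a uniform choice among $m$ values. Keep the exact $\xi_v$ in $X$, which occurs only in the analysis. Each $X'_v$ changes with probability at most $1/m\le\epsilon$. The bound in (4) becomes $3\epsilon n$ and the bound in Lemma 5 becomes $7\epsilon n$, so only the constants change.
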